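# Restless Bandits with Heterogeneous Drift: Optimal Steady-State Regret from Rough to Smooth Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bernoulli bandits whose mean rewards wander in $[0,1]$ with reflecting boundaries. Slivkins and Upfal (2008) introduced this model for Brownian drift. They bounded the steady-state regret by the average volatility of the arms, without a matching lower bound. We determine the optimal regret up to constant factors for every number of arms and every profile of volatilities. The characterization extends beyond Markov dynamics: each arm may follow its own fractional, mean-reverting or other rough Gaussian drift. We first show that no policy can beat an explicit rate, in which one threshold separates the arms worth tracking from the rest. We then give a policy, LADDER-UCB, that attains this rate with no logarithmic loss. Finally, we consider differentiable drifts of finite smoothness and time scale $L$. With $K\le L^{1/2-\eta}$ arms, the optimal regret is of order $K^{1/3}L^{-2/3}$, however many derivatives the drift has. Bandit feedback can cost a polynomial factor here, whereas for rough drifts it costs only a constant when most arms are worth tracking.

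## 1 Introduction

In the classical multi-armed bandit, an observation stays valid forever. In many applications it ages, because click-through rates, channel qualities and demands move whether or not they are observed. They also move in different ways. The appeal of a news story may change within an hour, and that of a reference page within a year.

Slivkins and Upfal (2008) modelled this by letting the mean reward of arm $i$ follow a reflected random walk with known volatility $\sigma_i$. Performance is measured by the *steady-state regret*, the long-run loss per round against the arm that is currently best. When a pull reveals the current mean, they obtained nearly matching bounds for small equal volatilities. When a pull reveals only a noisy reward, they proved the upper bound
$$\tilde O(K\sigma_{\rm av}),\qquad \sigma_{\rm av}^2=\frac1K\sum_{i=1}^K\sigma_i^2, \tag{1}$$
and the optimal rate was left undetermined.

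### 1.1 Intuitions and Main Contributions

An old observation is a biased sample of the current mean. Averaging over more rounds reduces noise and increases bias, so each arm can be tracked only up to some resolution. An arm with poor resolution may not be worth tracking at all. This leads to our question:

> *(Q) Given the drift law of each arm, what is the optimal steady-state regret, and which arms should be tracked?*

**A lower bound for every profile.** Section 2 defines an explicit rate $\Psi$, and Section 3 shows that every policy has regret $\Omega(\Psi)$.

**A matching policy.** Section 4 shows that LADDER-UCB has regret $O(\Psi)$. For Brownian arms with $\sigma_1\le\dots\le\sigma_K$, the answer to (Q) is
$$\Theta\Big(\frac1{m+1}-\frac1{K+1}+\sum_{i\le m}\frac{\sigma_i}{\sqrt m}\Big),\qquad m=\#\{k:\sigma_k\le k^{-3/2}\}, \tag{2}$$
with universal constants. The same theorems cover non-Markov drifts, and arms whose drifts are of different kinds.

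**Generalization to smooth drift.** Section 5 shows that the rate stops improving once the drift is differentiable. The obstruction there is the cost of exploration, and it requires a different lower bound.

**Technical novelty.**

1. The usual analysis of optimism charges the regret to the width of a confidence interval. We need its square, without logarithms, even when a slow arm competes with a fast one. We obtain it by charging regret to pairs of arms and by tuning the confidence level separately at each resolution.
2. The lower bound for many arms must exclude a policy that searches a huge pool for a lucky arm. A self-bounding inequality for the relative entropy does this uniformly in $K$.

### 1.2 Key Insights

First, no function of $K$ and $\sigma_{\rm av}$ describes the optimal regret. If one arm has volatility $1$ and the others have volatility $K^{-3}$, then (2) is of order $K^{-2}$. If all arms have volatility $K^{-1/2}$, it is of order $K^{-1/3}$. Both profiles have $\sigma_{\rm av}\approx K^{-1/2}$, and (1) is vacuous for both.

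Second, rough and smooth drifts are hard for different reasons. For rough drifts with most arms worth tracking, seeing every arm in every round would improve the regret by only a constant factor. For smooth drifts it can improve the exponent.

### 1.3 Related Works

**Stochastic drift.** The closest work is Slivkins and Upfal (2008). Slivkins (2014) treats drifting rewards through contextual zooming. Chen, Golrezaei and Bouneffouf (2023) study autoregressive rewards, and Grünewälder and Khaleghi (2019) study mixing and Gaussian reward processes. Min and Russo (2023) and Liu, Van Roy and Xu (2023) give information-theoretic regret bounds for general reward processes. We know of no published matching bounds for an arbitrary drift profile with noisy rewards.

**Worst-case drift.** Minimax rates are known under variation budgets (Besbes, Gur and Zeevi, 2014), per-round drift limits (Krishnamurthy and Gopalan, 2021) and Hölder smoothness (Jia et al., 2023; Suk, 2024). The hard instances there keep the arms nearly tied, so those rates differ from ours.

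**Techniques we use.** Cheung and Lyu (2024) handle biased offline data by adding a known bias bound to a confidence radius and taking the smallest of the available upper confidence bounds. Our index applies this rule to aged data at many resolutions. Seznec et al. (2020) minimize confidence bounds over windows in rotting bandits. Removing logarithms by tuning confidence levels goes back to Audibert and Bubeck (2009), and restricting play to a subset of many arms to Berry et al. (1997). Condition (D3) below is a form of local nondeterminism (Berman, 1973). The lower bound of Section 5 hides a change in a rarely pulled arm, as Garivier and Moulines (2011) do.

### 1.4 Notation

Let $\langle z\rangle={\rm dist}(z,2\mathbb Z)$. This map folds $\mathbb R$ onto $[0,1]$ and is 1-Lipschitz. The positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants. They depend only on the parameters $H,\kappa$ below, or, for smooth drift, on $\eta$ and the law of $Z$.

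We use the chain rule for relative entropy, Pinsker's inequality, and
$${\rm KL}({\rm Ber}(x)\|{\rm Ber}(y))\le\frac{(x-y)^2}{y(1-y)},\qquad \mathbb E_Pf\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{3}$$

## 2 Model: Restless Bandits with Heterogeneous Drift

There are $K\ge2$ arms. It is convenient to work with losses, that is, one minus rewards. The mean loss of arm $i$ at time $t=0,1,\dots$ is
$$x_i(t)=\langle U_i+G_i(t)\rangle .$$
Here $U_i$ is uniform on $[0,2)$, the drift $G_i$ is a centered Gaussian process, and all of these are independent. If $G_i$ is a Gaussian random walk, then $x_i$ is the reflected walk of Slivkins and Upfal, started from its stationary law.

In round $t\ge1$, a policy $\pi$ chooses an arm $A_t$ from its past observations, possibly at random. It observes only a loss $Y_t\sim{\rm Ber}(x_{A_t}(t))$. The policy knows the laws of the drifts. We define
$$R(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[x_{A_t}(t)-\min_ix_i(t)\Big],\qquad R^*=\inf_\pi R(\pi).$$

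A shift modulo 2 preserves the law of $U_i$. This gives a fact that we use throughout.

**Fact 1.** For each fixed $t$, the vector $x(t)$ has independent uniform entries on $[0,1]$ and is independent of $(G_1,\dots,G_K)$.

### 2.1 Auxiliary Input: Drift Profiles

Arm $i$ is described by a nondecreasing function $v_i$ on the nonnegative integers, with $v_i(0)=0<v_i(1)$. We use three conditions, each for all $t\ge0$ and $1\le\tau\le\tau'$.

- **(D1)** ${\rm Var}(G_i(t+\tau)-G_i(t))\le v_i(\tau)^2$.
- **(D2)** $v_i(\tau')\le(\tau'/\tau)^Hv_i(\tau)$, where $H\in(0,1]$.
- **(D3)** ${\rm Var}(G_i(t+\tau)\mid G_i(s),\,s\le t)\ge\kappa^2v_i(\tau)^2$, where $\kappa\in(0,1]$.

Condition (D1) controls the bias of an observation of age $\tau$. Condition (D3) says that a fixed share of the drift is unpredictable. We call the drifts *rough* if all three conditions hold with $H<1$. The following are rough.

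- *Brownian drift* has $v(\tau)=\sigma\sqrt\tau$, $H=1/2$ and $\kappa=1$.
- *Fractional Brownian drift* has $v(\tau)=\sigma\tau^H$. The moving-average representation of Mandelbrot and Van Ness (1968) gives (D3), with $\kappa$ positive and continuous in $H\in(0,1)$.
- *Mean-reverting drift*, with covariance $s^2e^{-\tau/L}$, has $v(\tau)^2=2s^2(1-e^{-\tau/L})$, $H=1/2$ and $\kappa^2=1/2$.
- *Independent sums* of rough drifts are rough, with the functions $v^2$ added.

### 2.2 The Rate $\Psi$

Define the *lifetime* of arm $i$ and its *tracking error among $k$ arms* by
$$\lambda_i=\max\{\tau\ge0:\tau v_i(\tau)\le1\},\qquad \varepsilon_i(k)=\inf_{\tau\ge1}\Big\{\frac1{k\tau}+v_i(\tau)^2\Big\}.$$
The best of $k$ arms has loss about $1/k$. Thus $\varepsilon_i(k)$ is the variance plus squared bias of the best window average for a competitive arm.

Order the arms so that $\lambda_1\ge\dots\ge\lambda_K$, and set
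$$m=\#\{k:\lambda_k\ge k\},\qquad \Psi=\frac1{m+1}-\frac1{K+1}+\sum_{i\le m}\varepsilon_i(m).$$
The first two terms are the exact cost of ignoring arms $m+1,\dots,K$. The sum is the cost of tracking the others. The definition of $m$ gives
$$\varepsilon_i(m)\le\frac2{m^2}\quad(i\le m),\qquad v_i(m+1)>\frac1{m+1}\quad(i>m). \tag{4}$$
In particular, $\Psi\le5/(m+1)$.

## 3 A Regret Lower Bound

**Theorem 1.** *Under (D1) and (D3), every policy satisfies $R(\pi)\ge c\Psi$, where $c$ depends only on $\kappa$. If $m\ge K/2$, this holds even with full feedback, where an independent Bernoulli loss of every arm is revealed after each round.*

The proof combines two bounds. The first counts the errors made in near ties. The second shows that adding short-lived arms, however many, improves the loss by at most a constant factor.

**Lemma 1.** *For all large $t$, even with full feedback, the expected regret in round $t$ is at least $c\sum_{i}\min\{\varepsilon_i(K),K^{-2}\}$.*

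**Lemma 2.** *With bandit feedback, $\mathbb E\,x_{A_t}(t)\ge\kappa/(3200(m+1))$ for all $t>m$.*

Both lemmas are proved in Appendix A.

### 3.1 Proof of Theorem 1

**Case 1: $K+1\ge6400(m+1)/\kappa$.** Since $\mathbb E\min_ix_i(t)=1/(K+1)$, Lemma 2 gives $R(\pi)\ge\kappa/(6400(m+1))\ge c\Psi$.

**Case 2: $K+1<6400(m+1)/\kappa$.** We apply Lemma 1.

For $i>m$ we have $\varepsilon_i(K)\ge K^{-2}$. Indeed, $1/(K\tau)\ge K^{-2}$ when $\tau\le K$, and (4) gives $v_i(\tau)^2\ge K^{-2}$ when $\tau>K$. These arms contribute
$$\frac{K-m}{K^2}\ge c\Big(\frac1{m+1}-\frac1{K+1}\Big).$$
For $i\le m$ we have $\varepsilon_i(K)\ge(m/K)\varepsilon_i(m)\ge c\,\varepsilon_i(m)$, and (4) gives $K^{-2}\ge c\,\varepsilon_i(m)$. Summing proves the bound. This case includes $m\ge K/2$. ∎

## 4 LADDER-UCB: Tracking Each Arm at Its Own Resolution

If $m\le1$, the policy always pulls arm 1, and its regret is at most $\Psi$. Assume now that $m\ge2$. For $i\le m$, define the resolution and the base window
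$$\rho_i=\sqrt{2\varepsilon_i(m)},\qquad\tau_i=\lceil1/(m\rho_i^2)\rceil.$$
Some $\tau$ satisfies $1/(m\tau)+v_i(\tau)^2\le\rho_i^2$, and any such $\tau$ is at least $\tau_i$. Together with (4), this gives
$$v_i(\tau_i)\le\rho_i\le\frac2m,\qquad\frac1{m\rho_i^2}\le\tau_i\le\frac3{m\rho_i^2}. \tag{5}$$

The policy has two exponents $a,p>0$, with $p\le2$ and $pH\le1-a$. The *levels* of arm $i$ are the powers of two $\Delta\in[\rho_i,1]$. With $u=\Delta/\rho_i$, level $\Delta$ has a discount, a sample quota and a block length:
$$\theta=\frac{\min\{m\Delta,1\}}{16},\qquad n=\Big\lceil\frac{u^a}{\theta\Delta}\Big\rceil,\qquad B=\lceil u^p\rceil\tau_i .$$

> **Algorithm 1: LADDER-UCB**
>
> For each arm $i\le m$ and each of its levels $\Delta$, divide time into consecutive blocks of length $B$. In round $t$:
>
> 1. Call $(i,\Delta)$ *complete* if arm $i$ has already been pulled at least $n$ times in the current block of that level.
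> 2. For each complete $(i,\Delta)$, let $\hat x$ be the average loss of the first $n$ of these pulls. Set ${\rm LCB}_{i,\Delta}(t)=(1-\theta)\hat x-\Delta$.
> 3. Let ${\rm LCB}_i(t)$ be the largest of $0$ and the bounds from the complete levels of arm $i$.
> 4. Pull an arm $i\le m$ with the smallest ${\rm LCB}_i(t)$.

In terms of rewards, Step 3 takes the smallest upper confidence bound. Coarse levels are cheap and stay valid for a long time. Fine levels are expensive, and the policy pays for them mainly when the arm is close to the best.

**Theorem 2.** *Assume (D1), and (D2) with $H<1$. With $a=(1-H)/3$ and $p=1+2a$, LADDER-UCB has regret at most $C\Psi$, where $C$ depends only on $H$. Consequently, for rough drifts,*
$$R^*\asymp\Psi .$$

Theorem 2 is proved in Appendix B. Its key step is in Section 4.2.

### 4.1 Applications

**Brownian arms.** Here $\lambda_i=\lfloor\sigma_i^{-2/3}\rfloor$, and $\varepsilon_i(m)\asymp\sigma_i/\sqrt m$ for $i\le m$. This proves (2). The profile affects the exponent itself. If $\sigma_i=\sigma i^\gamma$ with $\gamma\ge0$ and $\sigma\le1$, then $R^*\asymp\sigma^{2/(3+2\gamma)}$ for all large $K$.

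**Fractional arms.** If every arm has $v(\tau)=\sigma\tau^H$ with $\sigma\le1$, then
$$R^*\asymp\min\big\{(K\sigma^2)^{1/(2H+1)},\ \sigma^{1/(1+H)}\big\}. \tag{6}$$

**Mean-reverting arms.** Suppose that arm $i$ has amplitude $s_i$ and time scale $L_i\ge1$, and that $m=K$. Then
$$R^*\asymp\sum_i\min\big\{s_i^2,\ s_i/\sqrt{KL_i}\big\}.$$
The minimum chooses, arm by arm, between learning the long-run level and following the fluctuations.

### 4.2 Key Step for Theorem 2

Fix a round $t$ and distinct arms $i,j\le m$. On the event that $j$ is the best of the first $m$ arms, put
$$y=x_j(t),\qquad g=x_i(t)-y,\qquad w=1+my,\qquad\rho=\max\{\rho_i,\rho_j\}.$$
Ties have probability zero, so $g>0$. Let $\Delta$ be the power of two with $16w\Delta\le g<32w\Delta$.

**Lemma 3.** *If $A_t=i$, then either*

1. *$\Delta<\rho w^{6/a}$,*

*or $\Delta\ge\rho w^{6/a}$ and one of the following holds:*

2. *${\rm LCB}_j(t)>y+g/2$;*
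3. *$(i,\Delta)$ is complete and ${\rm LCB}_{i,\Delta}(t)<(1-2\theta)x_i(t)-3\Delta$;*
4. *$(i,\Delta)$ is not complete.*

*Proof.* If Case 1 fails, then $\Delta$ is a level of arm $i$. If Cases 3 and 4 also fail, then
$$x_i(t)-{\rm LCB}_i(t)\le2\theta g+2\theta y+3\Delta\le\frac g8+3w\Delta<\frac g2 .$$
So ${\rm LCB}_i(t)>y+g/2$. Since arm $i$ has the smallest index, Case 2 holds. ∎

Case 1 is a near tie. Cases 2 and 3 are failures of a confidence bound. Case 4 is exploration.

## 5 Generalization to Smooth Drift

Let $G_i(t)=Z_i(t/L)$, where the $Z_i$ are independent copies of a centered stationary Gaussian process $Z$ on $\mathbb R$. We assume that $Z$ has continuously differentiable paths, and that its spectral density is at least $c(1+\omega^2)^{-k}$ for some finite $k$. Every Matérn process of order greater than one qualifies.

Such a drift is nearly predictable over short horizons, so (D3) does not hold uniformly in $L$. One might expect the exponent in (6) to keep improving with the number of derivatives. In fact it stays at its value for $H=1$.

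**Theorem 3.** *Fix $\eta\in(0,1/2)$. For all large $L$ and all $2\le K\le L^{1/2-\eta}$,*
$$R^*\asymp K^{1/3}L^{-2/3}.$$
*LADDER-UCB attains this rate with $a=\eta/3$ and $p=1-a$.*

**Proposition 1.** *If $K=2$ and $Z$ has twice continuously differentiable paths, then regret $O(L^{-3/4})$ is achievable with full feedback.*

Both results are proved in Appendix C. To predict when an arm will overtake the leader, a policy must sample that arm while it is still worse. Under bandit feedback, these samples cost as much as the prediction saves.

## 6 Conclusion and Remarks

For rough Gaussian drifts, the optimal steady-state regret is the cost of discarding the short-lived arms plus the tracking errors of the others. This holds for every profile, and it settles the order of the regret in the Brownian model with noisy rewards. For smooth drifts, exploration imposes a further limit.

Theorem 3 does not cover $K\gtrsim\sqrt L$, unequal smooth drifts, or analytic drifts such as those with a squared-exponential covariance. Drifts with jumps are also outside our results.

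## Appendix A. Proofs for the Regret Lower Bound

### A.1 An Auxiliary Lemma

**Lemma 4.** *Suppose that $v_i(\tau)\ge\delta>0$ and $t\ge\tau$. On $\{0,\dots,t\}$ we can write $G_i=G_i^\circ+\xi_ih_i$, where $\xi_i\sim N(0,1)$ is independent of $G_i^\circ$, and $h_i$ is deterministic with*
$$h_i(s)=0\ \ (s\le t-\tau),\qquad|h_i|\le\delta,\qquad h_i(t)=\kappa\delta.$$

*Proof.* Let $\xi'$ be $G_i(t)-\mathbb E[G_i(t)\mid G_i(s),s\le t-\tau]$, scaled to unit variance. Let $h'(s)=\mathbb E[G_i(s)\xi']$. Then $h'$ vanishes up to time $t-\tau$. For later $s$ we have $h'(s)=\mathbb E[(G_i(s)-G_i(t-\tau))\xi']$, so $|h'|\le v_i(\tau)$ by (D1). By (D3), $h'(t)\ge\kappa v_i(\tau)$.

Put $\alpha=\kappa\delta/h'(t)\le\delta/v_i(\tau)\le1$. Let $\xi_i=\alpha\xi'+\sqrt{1-\alpha^2}\,\xi''$, where $\xi''$ is a new independent standard Gaussian, and let $h_i=\alpha h'$. The process $G_i-\xi_ih_i$ is uncorrelated with $\xi_i$, and hence independent of it. ∎

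We write $x_i^\circ(s)=\langle U_i+G_i^\circ(s)\rangle$. Both (D1) and Fact 1 hold with $G_i^\circ,x_i^\circ$ in place of $G_i,x_i$.

### A.2 Proof of Lemma 1

Let $y_i(t)=\min_{k\ne i}x_k(t)$, and define
$$\ell_i(t)=(x_i(t)-y_i(t))_+\mathbf 1\{A_t=i\}+(y_i(t)-x_i(t))_+\mathbf 1\{A_t\ne i\}.$$
The first terms sum to the regret in round $t$. The second term is nonzero only for the best arm, and it is at most the regret. Therefore
$$x_{A_t}(t)-\min_kx_k(t)\ge\tfrac12\sum_i\ell_i(t). \tag{7}$$

Fix $i$. Let $\varepsilon=\min\{\varepsilon_i(K),K^{-2}\}$ and $\delta=\sqrt\varepsilon/40$. It suffices to show that $\mathbb E\ell_i(t)\ge c\delta^2$.

The definition of $\varepsilon_i(K)$ gives $v_i(\lceil2/(K\varepsilon)\rceil)^2\ge\varepsilon/2\ge\delta^2$. So the smallest $\tau$ with $v_i(\tau)\ge\delta$ satisfies
$$\tau-1\le2/(K\varepsilon),\qquad v_i(\tau-1)<\delta.$$
For $t\ge\tau$, apply Lemma 4 and consider the event
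$$F=\Big\{\tfrac1{4K}\le y_i(t)\le\tfrac1{2K},\ \ |x_i^\circ(t)-y_i(t)|\le\tfrac{\kappa\delta}2\Big\}.$$
The density of $y_i(t)$ is at least $(K-1)/2$ on this range, so $\Pr(F)\ge\kappa\delta/16$. By Fact 1, $F$ is independent of $(G_i^\circ,\xi_i)$.

Condition on $U_i$, $G_i^\circ$ and the paths of the other arms. Compare $\xi_i=\xi$ with $\xi_i=-\xi$, for $\xi\in[1,2]$. On $F$, the two values of $x_i(t)$ are $x_i^\circ(t)\pm\kappa\delta\xi$. They lie on opposite sides of $y_i(t)$, each at distance at least $\kappa\delta/2$. Hence the two conditional expectations of $\ell_i(t)$ sum to at least $\frac{\kappa\delta}2(1-{\rm TV})$, where ${\rm TV}$ is the total variation distance between the two laws of the observations before round $t$.

These laws differ only for arm $i$, in the $\tau-1$ rounds $s\in(t-\tau,t)$. In such a round, the two means $b,b'$ are within $2\delta$ of $x_i^\circ(s)$. Squared Hellinger distance dominates ${\rm TV}^2$ and is subadditive over products, so
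$${\rm TV}^2\le\sum_sd_s,\qquad d_s=(\sqrt b-\sqrt{b'})^2+(\sqrt{1-b}-\sqrt{1-b'})^2 .$$

Suppose that $F$ holds and $|G_i^\circ(s)-G_i^\circ(t)|\le1/(16K)$. Then $b,b'\in[\frac1{16K},\frac34]$, and $d_s\le(4K+1)(b-b')^2\le80K\delta^2$. By Chebyshev's inequality, the increment is larger with probability at most $256K^2\delta^2$. In that event we use $d_s\le2|b-b'|\le8\delta$. Since $K\delta\le1/40$,
$$\mathbb E[{\rm TV}^2\mid F]\le\frac2{K\varepsilon}\cdot132K\delta^2<\frac14 .$$
Thus $\mathbb E\ell_i(t)\ge\Pr(1\le\xi_i\le2)\cdot\frac{\kappa\delta}{16}\cdot\frac{\kappa\delta}4$. ∎

### A.3 Proof of Lemma 2

Let $\tau=m+1$ and $\delta=1/(200\tau)$. By (4), Lemma 4 applies to every arm $i>m$. For $i\le m$, set $h_i=0$ and let $\xi_i$ be an unused independent standard Gaussian.

Let $P$ be the joint law of $U,G^\circ,\xi$ and the history up to $A_t$. Define $Q$ by one change: when an arm $i>m$ is pulled in a round $s\in(t-\tau,t)$, the mean of its loss is $x_i^\circ(s)$ clipped to $[\delta,1-\delta]$. Under $Q$, the vector $\xi$ is independent of $U$, $G^\circ$ and the history. In particular, each $\xi_{A_s}$ is standard Gaussian under $Q$.

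Let $I={\rm KL}(P\|Q)$. The two means in a changed round differ by at most $\delta(1+|\xi_{A_s}|)$. The chain rule and the first inequality in (3) give
$$I\le4\delta\sum_{t-\tau<s<t}\big(1+\mathbb E_P\xi_{A_s}^2\big)<\infty .$$
The second inequality in (3), with $f=\xi_{A_s}^2/4$, gives $\mathbb E_P\xi_{A_s}^2\le4I+2\log2$. Hence $I\le(2.4+4I)/50$, and so $I<0.06$. By Pinsker's inequality, ${\rm TV}(P,Q)<1/5$.

Let $z=\kappa\delta/8$. The density of $\kappa\delta\xi_i$ modulo 2 is at most $2/(\sqrt{2\pi}\kappa\delta)+1/2$, because the Gaussian density is unimodal. Therefore
$$Q\big(A_t>m,\ x_{A_t}(t)\le z\big)\le2z\Big(\frac2{\sqrt{2\pi}\kappa\delta}+\frac12\Big)\le\frac14 .$$
Also $P(\min_{i\le m}x_i(t)\le z)\le mz<1/20$. Adding the three bounds gives $P(x_{A_t}(t)\le z)\le1/2$. Thus $\mathbb E\,x_{A_t}(t)\ge z/2$. ∎

## Appendix B. Proofs for the Regret Upper Bound

We treat two settings together. Both satisfy $p\le2$ and $pH\le1-a$.

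- **Setting I:** $H<1$, $a=(1-H)/3$ and $p=1+2a$.
- **Setting II:** $H=1$, all $v_i$ are equal, $0<a\le1/4$ and $p=1-a$.

Constants in this appendix depend only on $a$. For a level $\Delta$ of arm $i$, with $u=\Delta/\rho_i$, (D2) and (5) give
$$v_i(B)\le2\Delta u^{-a},\qquad\frac Bn\le u^4,\qquad\frac1B\le m\rho_i^2u^{-p},\qquad n\le\frac{2u^a}{\theta\Delta}. \tag{8}$$

### B.1 Accuracy of the Confidence Bounds

**Lemma 5.** *For every round $t$, arm $i\le m$, level $\Delta$ of that arm, and $z>0$,*
$$\Pr\big({\rm LCB}_i(t)>x_i(t)+z\mid x(t)\big)\le C(\rho_i/z)^3,$$
$$\Pr\big((i,\Delta)\text{ complete},\ {\rm LCB}_{i,\Delta}(t)<(1-2\theta)x_i(t)-3\Delta\mid x(t)\big)\le C(\rho_i/\Delta)^4 .$$

*Proof.* Fix a level and the block that contains $t$. When the level is complete, let $\bar x$ be the average of $x_i(s)$ over the $n$ sampled rounds.

*Noise.* Condition on $(U,G)$. Let $J_s$ indicate that round $s$ is among the first $n$ pulls of arm $i$ in the block. It is determined before $Y_s$ is drawn. So for each sign,
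$$\exp\Big(\sum_{s<t}J_s\big[\pm\theta Y_s-(e^{\pm\theta}-1)x_i(s)\big]\Big)$$
has expectation at most one. We have $e^\theta-1\le\theta/(1-\theta)$ and $1-e^{-\theta}\ge\theta(1-\theta)$. By Markov's inequality, each of the events
$$\{\text{complete},\ (1-\theta)\hat x-\bar x>z'\},\qquad\{\text{complete},\ (1-\theta)\bar x-\hat x>z'\} \tag{9}$$
has conditional probability at most $e^{-\theta nz'}\le\exp(-u^az'/\Delta)$.

*Bias.* Let $q=\lceil8/a\rceil$. Whichever rounds are sampled, the power-mean inequality gives
$$|\bar x-x_i(t)|\le D:=\Big(\frac1n\sum_{s\in\text{block}}|G_i(s)-G_i(t)|^q\Big)^{1/q}.$$
By Fact 1, $D$ is independent of $x(t)$. By (D1) and (8), $\mathbb ED^q\le Cu^4(\Delta u^{-a})^q\le Cu^{-4}\Delta^q$.

*Combination.* Let $z'\ge\Delta/2$. Given $x(t)$, the events in (9) and the event $\{D>z'\}$ each have probability at most
$$Cu^{-4}(\Delta/z')^q\le C(\rho_i/z')^4.$$
Taking $z'=(z+\Delta)/2$ shows that this level gives a bound above $x_i(t)+z$ with probability at most $C(\rho_i/\Delta)(\rho_i/z)^3$. Summing over the levels proves the first claim.

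For the second claim take $z'=\Delta$. Outside the exceptional events,
$${\rm LCB}_{i,\Delta}(t)\ge(1-\theta)^2(x_i(t)-\Delta)-2\Delta\ge(1-2\theta)x_i(t)-3\Delta .\qquad∎$$

### B.2 Proof of Theorem 2

By Fact 1, the best of the first $m$ arms has regret $\frac1{m+1}-\frac1{K+1}$. We bound the additional regret $g$ using the cases and notation of Lemma 3.

**Cases 1–3.** On the event that $j$ is the best of the first $m$ arms, the pair $(y,g)$ has density at most $(1-y)^{m-2}$. For each fixed $k\ge0$,
$$\int_0^1(1+my)^k(1-y)^{m-2}\,dy\le C_k/m .$$
In Case 1 we have $g<32\rho w^{1+6/a}$. In the other cases we have $g\ge w\rho$. By Lemma 5, the integrals over $g$ in Cases 1, 2 and 3 are at most
$$C\rho^2w^{2+12/a},\qquad C\int_\rho^\infty g\Big(\frac\rho g\Big)^3dg,\qquad C\int_{w\rho}^\infty g\Big(\frac{w\rho}g\Big)^4dg .$$
Each is at most $C\rho^2w^{2+12/a}$. So the pair $(i,j)$ contributes at most $C\rho^2/m$ per round. The sum over all pairs is at most $C\sum_i\rho_i^2$.

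**Case 4 with $\Delta\le1/m$.** Fix $i$, $j$ and $\Delta\ge\rho$. Let $n,B$ belong to level $\Delta$ of arm $i$. Put
$$\bar u=\Delta/\rho,\qquad r=\rho/\rho_i\ge1,\qquad W=\bar u^{a/6},\qquad\Delta'=\Delta r^{(p+2)H}.$$
Then (8) holds with $u=r\bar u$. A pull in this case has $w\le W$, and therefore
$$x_i(t)\le33W/m,\qquad|x_i(t)-x_j(t)|\le32W\Delta. \tag{10}$$

We first bound the drift of both arms over one block. By (8), $v_i(B)\le2\Delta\bar u^{-a}$. Let $\bar\tau=\lceil1/(m\rho^2)\rceil=\min\{\tau_i,\tau_j\}$. By (5), $v_j(\bar\tau)\le\rho$ and $1\le B/\bar\tau\le6\bar u^pr^{p+2}$. Hence (D2) gives $v_j(B)\le6\Delta'\bar u^{-a}$.

Call a round $t$, in a block starting at $t_0$, *calm* if
$$|G_i(t)-G_i(t_0)|\le\Delta\quad\text{and}\quad|G_j(t)-G_j(t_0)|\le\Delta'.$$
By Gaussian tail bounds, a round fails to be calm with probability at most $C\bar u^{-4}$. This event is independent of (10), which has probability at most $CW^2\Delta/m$. Each pull costs at most $32W\Delta$. So the cost per round from rounds that are not calm is at most
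$$CW^3\Delta^2\bar u^{-4}/m=C(\rho^2/m)\,\bar u^{a/2-2}.$$

If (10) holds in some calm round of a block, then
$$x_i(t_0)\le34W/m,\qquad|x_i(t_0)-x_j(t_0)|\le34W\Delta'.$$
This has probability at most $CW^2\Delta'/m$. In each block, arm $i$ is pulled at most $n$ times while the level is not complete. The first $T$ rounds meet at most $T/B+1$ blocks. By (8), with $\theta=m\Delta/16$, the long-run cost per round from calm rounds is at most
$$C\,\frac nB\cdot\frac{W^3\Delta\Delta'}m\le C\,\frac{\rho^2}m\,\bar u^{3a/2-p}\,r^{a-(p+2)(1-H)}.$$

The power of $r$ is at most one: its exponent is negative in Setting I, and $r=1$ in Setting II. Both exponents of $\bar u$ are negative in both settings. Summing the geometric series over $\Delta$, and then summing over pairs, gives $C\sum_i\rho_i^2$.

**Case 4 with $\Delta>1/m$.** Fix $i$ and $\Delta$, and treat all $j$ together. Put $u=\Delta/\rho_i$ and $W=u^{a/6}$. A pull in this case has $w\le W$, so $g\le x_i(t)\le33W\Delta$.

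Now call a round calm if $|G_i(t)-G_i(t_0)|\le\Delta$. As before, the other rounds cost at most $CW^2\Delta^2u^{-4}=C\rho_i^2u^{a/3-2}$ per round. The sum of this over levels is at most $C\rho_i^2$.

A calm pull requires $x_i(t_0)\le34W\Delta$. By (8), with $\theta=1/16$, the long-run cost per round from calm pulls is at most
$$C\,\frac nB\,W^2\Delta^2\le C\rho_i^2\,(m\rho_i)\,u^{1+4a/3-p}.$$
In Setting I, the exponent is $-2a/3$ and $m\rho_i\le2$, so the sum over levels is at most $C\rho_i^2$. In Setting II, the exponent is $7a/3$ and $u\le1/\rho_i$, so the sum is at most $C\rho_i^2\cdot m\rho_i^{1-3a}$.

**Conclusion.** In Setting I, the additional regret is at most $C\sum_i\rho_i^2=2C\sum_{i\le m}\varepsilon_i(m)$. This proves Theorem 2. ∎

In Setting II, the same argument has shown that
$$R(\text{LADDER-UCB})\le\frac1{m+1}-\frac1{K+1}+Cm\rho_1^2\big(1+m\rho_1^{1-3a}\big). \tag{11}$$

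## Appendix C. Proofs for Smooth Drift

We use two standard facts about Gaussian measures (Bogachev, 1998).

- **(G1)** Let $h$ be infinitely differentiable with compact support. Then the laws of $Z$ and $Z+\delta h$ are equivalent, and their total variation distance is at most $C_h|\delta|$. This follows from the Cameron–Martin theorem, because $|\hat h|^2$ divided by the spectral density is integrable.
- **(G2)** A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero. Its norm has moments of all orders.

### C.1 Proof of Theorem 3: Upper Bound

Conditions (D1) and (D2) hold with $v(\tau)=(\mathbb EZ'(0)^2)^{1/2}\tau/L$ and $H=1$. For large $L$ we have $m=K$ and $\rho_1\asymp(KL)^{-1/3}$. With $a=\eta/3$,
$$K\rho_1^{1-3a}\le C(K^2/L)^{1/3}(KL)^a\le CL^{-2\eta/3}L^{2a}=C .$$
So (11) gives regret at most $CK^{1/3}L^{-2/3}$. ∎

### C.2 Proof of Theorem 3: Lower Bound

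Fix an arm $i$ and a round $t_0$. Rescale time by $s=(t-t_0)/L$, and consider the window $s\in[0,3]$. By stationarity, we may write $Z_k(s)$ for the drift of arm $k$ in this time scale. Set
$$M_k=\sup_{[0,3]}|Z_k'|,\qquad b=\frac1{20+40\,\mathbb EM_1},\qquad\beta=\frac bK,\qquad\delta=\frac{c_0}{(KL)^{1/3}},$$
where $c_0\le b/16$ is a small constant. Since $K^2\le L$, we have $\delta\le\beta/16$. For large $L$ we also have $\delta L\ge1$.

**Step 1: a clean overtaking has constant probability.** Let $E_1$ be the event that $\zeta=U_i+Z_i$, after a shift by an even integer, satisfies
$$0\le\zeta(2)\le\tfrac1{16},\qquad-\tfrac5{16}\le\zeta'\le-\tfrac3{16}\ \text{ on }[0,3].$$
By (G1), (G2) and Fact 1, $\Pr(E_1)\ge c$. On $E_1$, the path $\zeta$ has a zero $s_0\in[2,7/3]$, and $x_i=\zeta\le3/4$ on $[0,s_0]$.

Given the path of arm $i$, let $E_2$ be the event that some arm $k\ne i$ satisfies both of the following:

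- $M_k\le1/16$ and $x_k(s_0)\in[\beta,2\beta]$;
- every arm $l\notin\{i,k\}$ has $x_l>4\beta$ on $[s_0-20\beta,s_0]$.

Arm $l$ can violate the second condition only if $x_l(s_0)\le4\beta+20\beta M_l$. By Fact 1, this has probability at most $\beta(4+20\,\mathbb EM_1)\le1/(2K)$. The events for different $k$ are disjoint. So $E_2$ has conditional probability at least $\frac12(K-1)\beta\Pr(M_1\le1/16)\ge c$. Let $E=E_1\cap E_2$.

**Step 2: the paths on $E$.** On $[0,s_0]$, the difference $x_i-x_k$ decreases at a rate between $1/8$ and $3/8$. It ends in $[-2\beta,-\beta]$. Let $s_1<s_2$ be the times at which it equals $3\delta$ and $\delta$. Then
$$s_1\ge s_0-20\beta\ge1,\qquad s_2-s_1\ge5\delta,\qquad s_0-s_2\ge8\beta/3 .$$
On $[0,s_2]$ we therefore have $x_i\ge\beta/2$ and $x_i-y_i\ge\delta$, with $y_i$ as in Appendix A.2. On $[s_1,s_2]$ we have $x_k<4\beta$, so $y_i=x_k$ and $x_i-y_i\le3\delta$.

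**Step 3: a hidden improvement.** Fix an infinitely differentiable $h:\mathbb R\to[0,1]$ that is supported on $[0,4]$ and equals 1 on $[1,3]$. Let $\omega$ denote all the variables $U_k$ and paths $Z_k$. Let $\omega'$ be $\omega$ with $Z_i$ replaced by $Z_i-4\delta h$. The two agree before the window.

Let $\omega\in E$. Under $\omega'$, the loss of arm $i$ lies in $[\beta/4,3/4]$ on $[0,s_2]$, and arm $i$ is best by a margin of at least $\delta$ on $[s_1,s_2]$.

Let $N=\lceil\delta L\rceil$. The interval $[s_1,s_2]$ contains at least $5\delta L-1\ge2N$ rounds. Let $\mathcal A$ be the event that arm $i$ is pulled at least $N$ times during $[0,s_2]$, and let $S_i$ be the sum of $\ell_i(t)$ over the window. Under $\omega$, the event $\mathcal A$ implies $S_i\ge N\delta$. Under $\omega'$, its complement implies $S_i\ge N\delta$.

The event $\mathcal A$ is determined by the history stopped at the $N$-th such pull, or at $s_2$ if that comes first. By (3), the relative entropy between the stopped histories under $\omega$ and $\omega'$ is at most
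$$N\,\frac{16\delta^2}{\beta/16}\le\frac{512c_0^3}b\le\frac12$$
for small $c_0$. Write $f(\omega)=\Pr(S_i\ge N\delta\mid\omega)$. Pinsker's inequality gives $f(\omega)+f(\omega')\ge1/2$ for every $\omega\in E$.

**Step 4: averaging.** By (G1), $\mathbb Ef(\omega')\le\mathbb Ef(\omega)+C\delta$. Hence $\mathbb Ef(\omega)\ge\Pr(E)/4-C\delta\ge c$ for large $L$. It follows that $\mathbb ES_i\ge c\delta^2L$.

This holds for every arm and every window, and a window has at most $3L+1$ rounds. Summing over arms and over disjoint windows, (7) gives
$$R(\pi)\ge cK\delta^2\ge cK^{1/3}L^{-2/3}.\qquad∎$$

### C.3 Proof of Proposition 1

Let $\tau=\lceil L^{3/4}\rceil$, and let $\bar Y_{i,k}$ be the average of the last $k$ losses of arm $i$. Estimate $x_i(t)$ by $2\bar Y_{i,\tau}-\bar Y_{i,2\tau+1}$, and pull the arm with the smaller estimate. This estimator is unbiased for affine sequences of means. Its conditional variance is $O(1/\tau)$.

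Let $M$ be the supremum of $|Z_i'|+|Z_i''|$ over the time interval spanned by round $t$ and the previous $2\tau+1$ rounds. Its moments are bounded by (G2). If $U_i+Z_i$ meets no integer in that interval, the bias is at most $CM(\tau/L)^2$. Otherwise the bias is at most $CM\tau/L$, and given $Z_i$ this happens with probability at most $CM\tau/L$. The estimation error $e_i$ therefore satisfies
$$\mathbb Ee_i^2\le C\big(1/\tau+(\tau/L)^3\big)\le CL^{-3/4}.$$

A wrong choice requires $|x_1(t)-x_2(t)|\le2|e_i|$ for some $i$. The mean loss of the other arm is uniform and independent of $(x_i(t),e_i)$. So the expected regret in round $t$ is at most $4\,\mathbb E[e_1^2+e_2^2]\le CL^{-3/4}$. ∎
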